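# Homomorphism Expressivity Does Not Determine the Subgraph Counting Power of Generalized Weisfeiler-Leman

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Zhang introduced generalized folklore Weisfeiler-Leman (GFWL) algorithms. They conjectured that such an algorithm counts the copies of a graph $P$ exactly when it counts homomorphisms from every homomorphic image of $P$. We disprove this conjecture for almost every $P$, using polynomial-time algorithms that satisfy their homomorphism-closure hypothesis. We also show that no other criterion in terms of homomorphism counting power can replace it. There is a family of $2^{(1/2-o(1))n^2}$ graphs on $n$ nodes, with one algorithm for each subfamily, such that each algorithm counts copies of exactly the chosen members of the family. Yet all these algorithms count homomorphisms from the same graphs. Their selection rules use only $\exists$, $\wedge$ and $\vee$, and the conjecture becomes true if either $\exists$ or $\vee$ is forbidden.

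## 1 Introduction

The expressive power of a graph neural network (GNN) is often measured by its **homomorphism expressivity**, the set of graphs whose homomorphism counts it determines [15]. One attraction of this measure is that it appears to settle questions about **subgraph counting** as well. The number of copies of $P$ is a linear combination of homomorphism counts from $\mathrm{Spasm}(P)$, the set of homomorphic images of $P$ [2]. Counting homomorphisms from all of $\mathrm{Spasm}(P)$ is therefore sufficient for counting $P$. For the $k$-dimensional folklore Weisfeiler-Leman algorithm ($k$-FWL) and several relatives, it is also necessary [9, 11, 12, 15].

Zhou and Zhang [16] placed many expressive GNNs in one design space, the GFWL algorithms. An instance is specified by two *selectors*, which say which tuples of nodes are colored and which nodes send messages to each tuple. Their analysis concerns selectors that are closed under homomorphisms. They conjecture that the spasm criterion is necessary throughout the design space. They single out its proof as the more important of their open questions, and identify monotonicity of a Cops-Robber game as the obstacle [16, Sections 1 and 5]. We call this the **spasm conjecture**.

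We study a question that asks for less: **does the homomorphism counting power of a GFWL algorithm determine its subgraph counting power at all?** The answer is no.

**Main contributions.**

1. **The spasm conjecture fails for almost every graph.** For almost every $P$, some GFWL algorithm with homomorphism-closed selectors counts copies of $P$ in all graphs, but cannot count homomorphisms from $P$ itself.
2. **No modified criterion is possible.** We construct a family $\mathcal P$ of $2^{(1/2-o(1))n^2}$ graphs on $n$ nodes and an algorithm $\mathcal A_{\mathcal Q}$ for each $\mathcal Q\subseteq\mathcal P$. The algorithm counts copies of the members of $\mathcal Q$, and cannot even detect the other members of $\mathcal P$. All the $\mathcal A_{\mathcal Q}$ have the same homomorphism expressivity, over query graphs of every size. Their Cops-Robber games also have the same winner on every graph.
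3. **Both $\exists$ and $\vee$ are needed.** Our selectors are defined by existential positive formulas. The conjecture holds for every $k\geqslant2$ if each selector avoids one of these two connectives. No monotonicity theorem is needed for this.

**Limitations.** Our algorithms are built to separate the two notions and are not proposed as architectures. They have $k=n-3$, where $n$ exceeds an absolute constant that we have not optimized. As in [16], they iterate until the coloring is stable.

## 2 Notations and definitions

### 2.1 Graphs and homomorphisms

Graphs are finite, simple and undirected. We write $\mathcal V_G$ for the node set of $G$, $G[U]$ for an induced subgraph, and $[n]=\{1,\dots,n\}$. The isomorphism type $\mathrm{atp}(\mathbf v)$ of a tuple records the equalities and adjacencies among its entries.

$\mathrm{Hom}(F,G)$ is the number of homomorphisms from $F$ to $G$, and $F\to G$ means that one exists. $C(P,G)$ is the number of subgraphs of $G$ isomorphic to $P$. We write $G+H$ for the disjoint union and $G\times H$ for the categorical product, so that $\mathrm{Hom}(F,G\times H)=\mathrm{Hom}(F,G)\,\mathrm{Hom}(F,H)$.

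$\mathrm{Spasm}(P)$ consists of the quotients of $P$ by partitions into independent sets, up to isomorphism. The definition in [16] is worded differently, but it also includes $P$, which is all that our refutation uses. By [2], there are nonzero rationals $\gamma_F$ with

$$C(P,\cdot)=\sum_{F\in\mathrm{Spasm}(P)}\gamma_F\,\mathrm{Hom}(F,\cdot).\tag{1}$$

### 2.2 GFWL algorithms

A GFWL algorithm [16] has parameters $k,t$ and isomorphism-equivariant selectors $\mathcal R(G)\subseteq\mathcal V_G^k$ and $\mathcal F(G,\mathbf v)\subseteq\mathcal V_G^t$. For $\mathbf v\in\mathcal R(G)$ and $\mathbf u\in\mathcal F(G,\mathbf v)$, the length-$k$ subsequences of $(\mathbf v,\mathbf u)$ are called *replacements*. They are required to lie in $\mathcal R(G)$.

Initially $W^{(0)}(\mathbf v)=\mathrm{atp}(\mathbf v)$. The *message* from $\mathbf u$ to $\mathbf v$ is the ordered list of current colors of the replacements. The color $W^{(T+1)}(\mathbf v)$ consists of $W^{(T)}(\mathbf v)$ and the multiset of messages from $\mathcal F(G,\mathbf v)$. The colors on $\mathcal R(G)$ are finally pooled into a multiset. In general both multisets may be nested, by grouping tuples according to prefixes of prescribed lengths. Our constructions have $t=1$ and no nesting.

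The old color already occurs in every message, so listing it separately matters only when $\mathcal F(G,\mathbf v)=\varnothing$. In that case we retain it, in agreement with the Ehrenfeucht-Fraïssé game of [16].

We write $G\equiv H$ if the pooled colors agree at every iteration. The algorithm **hom-counts** $F$ if $G\equiv H$ implies $\mathrm{Hom}(F,G)=\mathrm{Hom}(F,H)$. It **subgraph-counts** $P$ if $G\equiv H$ implies $C(P,G)=C(P,H)$.

The selectors are *closed under homomorphisms* if every homomorphism $h:G\to H$ satisfies $h(\mathcal R(G))\subseteq\mathcal R(H)$ and $h(\mathcal F(G,\mathbf v))\subseteq\mathcal F(H,h(\mathbf v))$. A selector is *existential positive* if it is defined by a formula built from adjacency and equality using $\exists,\wedge,\vee$. Such a selector is closed under homomorphisms and computable in polynomial time.

### 2.3 The Cops-Robber game

For $t=1$ and no nesting, the game of [16] on a graph $F$ is as follows. Cops occupy a tuple $\mathbf v\in\mathcal R(F)$, and Robber holds a connected component of the unoccupied nodes. In each round, Cops also occupy some $w\in\mathcal F(F,\mathbf v)$, and Robber chooses a component inside his previous one. Cops then retain one replacement, and Robber's component expands to the one that now contains it. Cops win if Robber is ever left without a component. With unrestricted selectors, Cops win exactly on the graphs of tree-width at most $k$ [14].

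## 3 Related works

**Comparisons with known spasm criteria.** The algorithm $k$-FWL hom-counts every graph of tree-width at most $k$ [3, 5]. Hence it subgraph-counts $P$ whenever all of $\mathrm{Spasm}(P)$ has tree-width at most $k$ [1]. The converse is due to Neuen [11]; see also Lanzinger and Barceló [9]. Analogous criteria hold for subgraph and local GNNs [15] and for logics with restricted requantification [12].

The most general result we know is due to Seppelt [13, Lemma 6], building on [2]. It gives the spasm criterion for every relation of the form "equal homomorphism counts from a fixed class". Its proof takes categorical products, and our positive result, Theorem 4.6, is an application of that argument. We know of no earlier counterexample with homomorphism-closed selectors.

**Comparison with the main theorem of [16].** That theorem states that, for homomorphism-closed selectors, $G\equiv H$ holds exactly when $G$ and $H$ have equal homomorphism counts from all graphs on which Cops win. Together with Seppelt's lemma, it would imply the spasm conjecture for these selectors. Our examples show that it does not hold in the stated generality: Cops win on $P$, but $P$ is not hom-counted.

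The last step of the proof in [16] assumes that winning Cops can always keep Robber's component from expanding. The winning strategy in our Appendix E does not have this property. We use the definitions of [16], but not that theorem.

**Sources of the techniques.** Our counting algorithm cancels a possibly singular matrix from a product. A related cancellation appears in the work of Kwiecień, Marcinkowski and Ostropolski-Nalewaja [8] on path queries under bag semantics. One of the two matrices in our lower bound is the adjacency matrix of a directed strongly regular graph in the sense of Duval [4]. Appendix F adapts the classical fact that almost all graphs are rigid; see [7].

## 4 Results

### 4.1 Admissible families

Let $s=n-5$, $k=s+2$, $S=[s]$ and $Z=\{a,b,c,d,e\}$. A *marked graph* is a graph $P$ on $S\cup Z$ in which $Z$ induces the cycle $abcde$ and the nodes $1,2$ are non-adjacent. Let $P^\circ$ be obtained by identifying $1$ and $2$, and let $\pi:P\to P^\circ$ be the quotient map. Write $\mathcal N_S(u)$ for the set of neighbors of $u$ in $S$.

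**Definition 4.1 (Admissible family).** A nonempty family $\mathcal P$ of marked graphs on $n$ nodes is **admissible** if the following hold for all $P,P'\in\mathcal P$ and $i\in S$.

- **(A1)** $P[S\setminus\{i\}]$ is connected, every node of $P$ has at least two neighbors in $S$, and neither of $\mathcal N_S(1),\mathcal N_S(2)$ contains the other.
- **(A2)** A homomorphism $P[S\setminus\{i\}]\to (P')^\circ$ exists only if $P'=P$, and it is then the restriction of $\pi$.
- **(A3)** Each $\xi\in Z$ is the only node of $P^\circ$ adjacent to all of $\pi(\mathcal N_S(\xi))$.

By (A2), the members of an admissible family are pairwise non-isomorphic. Fix such a family $\mathcal P$.

**Definition 4.2 (Frames and pentagons).** A **$P$-frame** in $G$ is a tuple $\mathbf p=(p_1,\dots,p_s)$ such that $i\mapsto p_i$ is a homomorphism $P[S]\to G$. For $\xi\in Z$, its **layer** $L_\xi$ is the set of nodes adjacent to every $p_i$ with $i\in\mathcal N_S(\xi)$. A **pentagon** of $\mathbf p$ is a tuple in $L_a\times L_b\times L_c\times L_d\times L_e$ whose cyclically consecutive entries are adjacent.

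Let $K\subseteq L_a$ be the set of first entries of pentagons. For $x,x'\in L_a$, write $x\approx x'$ if $x=x'$ or if both lie in $K$.

A homomorphism $P\to G$ is the same thing as a $P$-frame together with one of its pentagons.

Call $G$ **wild** if it has a connected subgraph on at most $k$ nodes that maps to no $P^\circ$ with $P\in\mathcal P$. Otherwise call $G$ **tame**.

### 4.2 The algorithms

**Definition 4.3 (The algorithm $\mathcal A_{\mathcal Q}$).** Let $\mathcal Q\subseteq\mathcal P$ and $t=1$.

A tuple lies in $\mathcal R(G)$ if $G$ is wild, or if the following holds for some $P\in\mathcal P$ and $i\in S$. Its first $s-1$ entries, in order, define a homomorphism $P[S\setminus\{i\}]\to G$, and each of its last three entries has a neighbor among the first $s-1$.

A node $w$ lies in $\mathcal F(G,\mathbf v)$ if $G$ is wild, or if $\mathbf v=(\mathbf p,x,y)$ for a $P$-frame $\mathbf p$ with $P\in\mathcal P$, $x\in L_\xi$ and $y\in L_\eta$, and one of these rules applies:

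- **(F0)** $w=p_1$.
- **(F1)** $w\in L_\omega$ and $\xi\eta\omega\in\{abd,\ adc,\ acb,\ bde,\ bea\}$.
- **(F2)** Either $\xi\eta=ab$, $w\in L_a$ and $w\approx x$; or $\xi\eta=aa$, $x\approx y$ and $w\in L_b$.
- **(F3)** $P\in\mathcal Q$, $\xi\eta=ba$, $y\in K$ and $w=p_2$.

Only (F3) depends on $\mathcal Q$, and it only selects a node that is already in the tuple. If $p_1\ne p_2$, it reveals whether $y\in K$, and with this information (F1) and (F2) suffice to count pentagons. If $p_1=p_2$, it is masked by (F0). Thus copies of $P$ receive information that collapsed images of $P$ do not.

### 4.3 Subgraph counting versus homomorphism counting

**Theorem 4.4.** *Let $\mathcal P$ be admissible. Each $\mathcal A_{\mathcal Q}$ is a GFWL algorithm with existential positive selectors, and the following hold.*

**(a).** *For $P\in\mathcal P$, the algorithm $\mathcal A_{\mathcal Q}$ subgraph-counts $P$ if and only if $P\in\mathcal Q$.*

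**(b).** *The set of all graphs hom-counted by $\mathcal A_{\mathcal Q}$ does not depend on $\mathcal Q$, and it contains no member of $\mathcal P$.*

**(c).** *On every graph, the winner of the Cops-Robber game does not depend on $\mathcal Q$. Cops win on all of $\mathrm{Spasm}(P)$, for every $P\in\mathcal P$.*

**Theorem 4.5.** *All but an $o(1)$ fraction of the graphs on $[n]$ belong, with a suitable marking, to an admissible family of size $2^{(1/2-o(1))n^2}$.*

Taking $P\in\mathcal Q$ refutes the spasm conjecture. Comparing two choices of $\mathcal Q$ rules out every criterion that uses only the hom-counted graphs and the graphs on which Cops win. The next theorem shows that the selectors cannot be drawn from either of two smaller logical fragments.

**Theorem 4.6.** *Consider a GFWL algorithm with $k\geqslant2$, any $t$ and any nesting. Suppose that each selector is defined from adjacency and equality either using only $\exists,\wedge$ or using only $\wedge,\vee$. Then $G\equiv H$ implies $G\times J\equiv H\times J$ for every graph $J$. Consequently, the algorithm subgraph-counts a graph $P$ if and only if it hom-counts all of $\mathrm{Spasm}(P)$.*

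Theorem 4.4 rests on an upper bound and a lower bound, which we state separately.

**Theorem 4.7.** *If $P\in\mathcal Q$, then $\mathcal A_{\mathcal Q}$ subgraph-counts $P$.*

**Theorem 4.8.** *For each $P\in\mathcal P$ there are tame graphs $G_0^\circ,G_1^\circ$ on $n+24$ nodes and tame graphs $G_0,G_1$ on $n+25$ nodes with the following properties.*

**(a).** *$P\not\to G_0^\circ$ and $P^\circ\to G_1^\circ$, but $G_0^\circ\equiv G_1^\circ$ under every $\mathcal A_{\mathcal Q}$.*

**(b).** *$C(P,G_0)=0$ and $C(P,G_1)=1$, but $G_0\equiv G_1$ under every $\mathcal A_{\mathcal Q}$ with $P\notin\mathcal Q$.*

Appendix A establishes basic properties of the algorithms. Appendices B, C and D prove Theorems 4.7, 4.8 and 4.6. Appendix E deduces Theorem 4.4, and Appendix F proves Theorem 4.5.

## 5 Future directions

Our counting argument uses a polynomial whose degree depends on the input graphs, so it gives no constant bound on the number of iterations. It would be useful to know whether the spasm criterion holds for homomorphism-closed selectors when the number of iterations is fixed, as in a GNN of fixed depth.

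We also do not know the least $k$ for which the criterion fails. The case $k=2$, $t=1$ is the most relevant one in practice.

## A Basic properties of the algorithms

**Lemma A.1.** *$\mathcal A_{\mathcal Q}$ is a GFWL algorithm with existential positive selectors. It distinguishes every wild graph from every tame graph.*

*Proof.* A graph is wild exactly when it receives a homomorphism from one of the finitely many connected graphs on at most $k$ nodes that map to no $P^\circ$. Indeed, the image of such a graph again has these properties. So wildness is existential positive. Being a frame and lying in a layer are conjunctions of adjacencies, and lying in $K$ is an existentially quantified conjunction. Hence both selectors are existential positive.

We check that replacements lie in $\mathcal R(G)$ when $G$ is tame. In a selected tuple $(\mathbf p,x,y,w)$, each of $x,y,w$ is a layer node or an entry of $\mathbf p$. By (A1), every node of $P$ has a neighbor in $S\setminus\{i\}$, for every $i$. Deleting $p_i$ therefore gives a tuple in $\mathcal R(G)$, witnessed by $i$. Deleting $x$, $y$ or $w$ gives one witnessed by $i=s$.

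Finally, $\mathcal R(G)$ contains a tuple with all entries equal if and only if $G$ is wild. The initial colors detect this. ∎

It follows that any graph mapping to a tame graph is tame. Disjoint unions of tame graphs are also tame.

Call a tuple **active, of type $\xi\eta$,** if it has the form $(\mathbf p,x,y)$ with $\mathbf p$ a frame, $x\in L_\xi$ and $y\in L_\eta$. This depends only on its isomorphism type. The **territory** $\mathcal T(\mathbf p)$ consists of the entries of $\mathbf p$ and the nodes of its five layers.

**Lemma A.2.** *Let $\mathbf p$ be a $P$-frame in a tame graph $G$.*

1. *The graph $P\in\mathcal P$ is determined by $\mathbf p$. Sending $p_i$ to $\pi(i)$ and $L_\xi$ to $\xi$ gives a well-defined homomorphism $G[\mathcal T(\mathbf p)]\to P^\circ$. In particular, the layers are disjoint from each other and from $\mathbf p$, and a homomorphism $P\to G$ can identify no pair of nodes except $1,2$.*
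2. *If $(\mathbf p,x,y)$ is active, then deleting a frame entry from $(\mathbf p,x,y,w)$ gives an inactive tuple.*
3. *The colors of an inactive tuple depend only on its isomorphism type. The colors of an active tuple $(\mathbf p,x,y)$ depend only on that tuple and $G[\mathcal T(\mathbf p)]$.*

*Proof.* The entries of $\mathbf p$ and any at most two layer nodes induce a connected graph on at most $k$ nodes. It has a homomorphism $g$ to some $(P')^\circ$. By (A2), $P'=P$ and $g(p_i)=\pi(i)$ for all $i$. By (A3), $g$ sends each chosen node of $L_\xi$ to $\xi$. This proves (1).

After a frame entry is deleted, position $s$ holds $x$. If the first $s$ entries formed a frame, (A2) would force $g(x)=\pi(s)$, whereas $g(x)\in Z$. This proves (2).

Inactive tuples receive no messages. For an active tuple, the selected nodes lie in its territory and are determined within it. By (2), all its active replacements have the same frame. Induction on the iteration gives (3). ∎

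**Lemma A.3.** *For tame $G$ and $J$, the pooled multiset of $G+J$ is the sum of those of $G$ and $J$, at every iteration.*

*Proof.* By (A1), each tuple in $\mathcal R(G+J)$ and each territory lies in a single component. Apply Lemma A.2(3). ∎

**Lemma A.4.** *For $P\in\mathcal P$, every graph in $\mathrm{Spasm}(P)$ has tree-width at most $k$.*

*Proof.* Delete the at most $s$ nodes in the image of $S$. The remainder has at most five edges, so it has no $K_4$ minor and has tree-width at most $2$. ∎

## B Proof of Theorem 4.7

Let $P\in\mathcal Q$ and $G\equiv H$. By Lemma A.1, the two graphs are both wild or both tame. On wild graphs the algorithm is $k$-FWL, which hom-counts all graphs of tree-width at most $k$ [3, 5]. In that case, Lemma A.4 and (1) give $C(P,G)=C(P,H)$.

Now suppose both graphs are tame. Call a $P$-frame *proper* if $p_1\ne p_2$. By Lemma A.2(1), the number of injective homomorphisms from $P$ equals the total number of pentagons of proper frames.

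For a proper frame, let $A_{\xi\eta}$ be the adjacency matrix between $L_\xi$ and $L_\eta$. Let $M$ be $A_{ab}$ with all rows outside $K$ set to zero. Put

$$Y=A_{bc}A_{cd}A_{de}A_{ea},\qquad N=MM^{\top}.$$

Every pentagon starts in $K$, so the frame has exactly $\operatorname{tr}(MY)$ pentagons.

Call a matrix indexed by $L_\xi\times L_\eta$ **readable** if, for some $T$, its $(x,y)$ entry is a function of $W^{(T)}(\mathbf p,x,y)$. The same $T$ and the same function must work for all proper $P$-frames in all tame graphs. Each $A_{\xi\eta}$ is readable.

The message from $w$ to $(\mathbf p,x,y)$ contains the colors of $(\mathbf p,x,w)$ and $(\mathbf p,y,w)$, and it determines the layer of $w$. Therefore, if $U$ on $L_\xi\times L_\omega$ and $V$ on $L_\eta\times L_\omega$ are readable, so is

$$(x,y)\longmapsto\sum_{w\in L_\omega\cap\mathcal F(G,(\mathbf p,x,y))}U(x,w)\,V(y,w).\tag{2}$$

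**Lemma B.1.** *The matrices $MYM$ and $N^jM$, for every $j\geqslant0$, are readable.*

*Proof.* Let $x\in L_a$ and $y\in L_b$. The selected set of $(\mathbf p,y,x)$ is $\{p_1,p_2\}$ if $x\in K$, and $\{p_1\}$ otherwise. As $p_1\neq p_2$, the number of messages tells these cases apart. So $M^\top$ is readable.

By (F2), the tuple $(\mathbf p,x,y)$ always receives a message from $w=x$. This message is recognizable from the isomorphism types it contains, and it includes the color of $(\mathbf p,y,x)$. So $M$ is readable too.

Each rule in (F1) selects a whole layer. Applying (2) five times shows that the following matrices are readable.

| Rule | Type | Matrix |
|---|---|---|
| $acb$ | $ac$ | $MA_{bc}$ |
| $adc$ | $ad$ | $MA_{bc}A_{cd}$ |
| $bea$ | $be$ | $(A_{ea}M)^\top$ |
| $bde$ | $bd$ | $(A_{de}A_{ea}M)^\top$ |
| $abd$ | $ab$ | $MYM$ |

Suppose that $N^jM$ is readable. The matrix $N^{j+1}=(N^jM)M^\top$ vanishes outside $K\times K$, and hence at every pair $x\not\approx x'$. The second rule of (F2), applied with $U=N^jM$ and $V=M$, therefore makes $N^{j+1}$ readable. The first rule of (F2), applied with $U=N^{j+1}$ and $V=M^\top$, then makes $N^{j+1}M$ readable, since all terms omitted from (2) are zero. ∎

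For every $j\geqslant0$,

$$\sum_{x\in L_a,\,y\in L_b}(MYM)(x,y)\,(N^jM)(x,y)=\operatorname{tr}(MYMM^\top N^j)=\operatorname{tr}(N^{j+1}MY).$$

The color of a tuple tells whether it has type $ab$ over a proper $P$-frame. Pooling thus shows that

$$\sum_{\mathbf p\text{ proper}}\operatorname{tr}\big(f(N)MY\big)\tag{3}$$

has the same value in $G$ and $H$, for every real polynomial $f$ with $f(0)=0$.

Choose such an $f$ that equals $1$ at all nonzero eigenvalues of the finitely many matrices $N$ arising in $G$ or $H$. Each $N=MM^\top$ is symmetric and has the same column space as $M$. So $f(N)$ is the orthogonal projection onto that space, and $f(N)M=M$.

For this $f$, the sum (3) is the number of injective homomorphisms from $P$. Dividing by $|\mathrm{Aut}(P)|$ gives $C(P,G)=C(P,H)$. ∎

## C Proof of Theorem 4.8

Consider the matrices

$$M_0=\begin{pmatrix}0&1&1&1&0&0\\1&0&0&0&1&1\\0&0&0&1&1&1\\1&1&1&0&0&0\\1&1&0&0&0&1\\0&0&1&1&1&0\end{pmatrix},\qquad M_1=\begin{pmatrix}0&1&1&0&1&0\\1&0&0&1&0&1\\1&1&0&0&0&1\\1&1&0&0&0&1\\0&0&1&1&1&0\\0&0&1&1&1&0\end{pmatrix}.$$

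All their row and column sums equal $3$. With $\mathbf J$ the all-ones matrix, direct multiplication gives

$$M_r^2=2\mathbf J-M_r,\qquad\operatorname{tr}M_r=r\qquad(r=0,1).\tag{4}$$

**The graphs.** Construct $G_r$ from the *base* $P[S]$ as follows.

- Add thirty nodes $\xi_i$, for $\xi\in Z$ and $i\in[6]$, and join $\xi_i$ to all of $\mathcal N_S(\xi)$.
- Add the six paths $b_ic_id_ie_ia_i$.
- Add the edge $a_ib_j$ whenever $(M_r)_{ij}=1$.

Obtain $G_r^\circ$ from $G_r$ by identifying the base nodes $1$ and $2$. All four graphs map to $P^\circ$, so they are tame.

By (A2), a homomorphism from any $P'[S\setminus\{i\}]$ to one of these graphs has $P'=P$, lands in the base, and agrees with $\pi$ after projection to $P^\circ$. So $G_r^\circ$ has exactly one frame. The same holds for $G_r$, because (A1) prevents a frame from sending $1$ to $2$ or $2$ to $1$.

By (A3), the layers of this frame are $L_\xi=\{\xi_1,\dots,\xi_6\}$. Its pentagons correspond to the ones on the diagonal of $M_r$. By (4), there are exactly $r$ of them. This proves the claims about homomorphisms and copies of $P$.

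We prove the two equivalences together. In all four graphs $|K|\leqslant1$, so $\approx$ is equality. Rule (F3) contributes nothing: in part (a) we have $p_1=p_2$, and in part (b) we have $P\notin\mathcal Q$. Write $M$ for the matrix of the graph under consideration.

**A stable labeling.** Attach the bit $M_{ij}$ to the active tuples whose last two entries are

$$(a_i,b_j),\quad(a_i,c_j),\quad(a_i,d_j),\quad(b_j,a_i),\quad(b_j,e_i),\quad(b_j,d_i).$$

The *label* of a tuple is its isomorphism type together with its bit, if it has one. We claim that every $W^{(T)}$ is a function of the label, and that this function is the same for $r=0$ and $r=1$.

By induction, it suffices to show that the label of a tuple determines the multiset of label lists of its replacements. Inactive tuples receive no messages. The message from $p_1$ involves only the tuple itself and inactive tuples whose isomorphism types are determined. For every other selected node, the list is determined by the tuple's own label and the data in the following table. Here $\ell$ ranges over $[6]$, and $\delta$ is the Kronecker delta.

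| Last two entries | Own bit | Selected node | Data |
|---|---|---|---|
| $(a_i,c_j)$ | $M_{ij}$ | $b_\ell$ | $(M_{i\ell},\delta_{\ell j})$ |
| $(a_i,d_j)$ | $M_{ij}$ | $c_\ell$ | $(M_{i\ell},\delta_{\ell j})$ |
| $(b_j,e_i)$ | $M_{ij}$ | $a_\ell$ | $(M_{\ell j},\delta_{\ell i})$ |
| $(b_j,d_i)$ | $M_{ij}$ | $e_\ell$ | $(M_{\ell j},\delta_{\ell i})$ |
| $(a_i,a_i)$ | none | $b_\ell$ | $M_{i\ell}$ |
| $(a_i,b_j)$ | $M_{ij}$ | $a_i$ | $M_{ij}$ |
| $(a_i,b_j)$ | $M_{ij}$ | $d_\ell$ | $(M_{i\ell},M_{\ell j})$ |

In the first six rows, the multiset of data is determined by the own bit and by the row and column sums. In the last row, each coordinate equals $1$ for three values of $\ell$. By (4), both equal $1$ for $2-M_{ij}$ values. So this multiset is also determined, and the claim follows.

**Pooling.** It remains to show that each label occurs equally often for $r=0$ and $r=1$. Each of the six types that carry a bit has 18 tuples with bit $0$ and 18 with bit $1$. The type and the bit determine the label.

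For the other labels, we count the tuples in $\mathcal R$ of each isomorphism type. Their first $s-1$ entries lie in the common base. The adjacency of a new node to the base depends only on its layer. So it suffices to compare the numbers of tuples of at most three new nodes with prescribed layers, equalities and adjacencies.

By inclusion-exclusion, these numbers are determined by the layer-respecting homomorphism counts from graphs on at most three nodes. A triangle has count zero, because the new nodes induce a graph that maps to the 5-cycle. The count of a forest depends only on the layer sizes and on the degrees of the regular bipartite graphs between layers. These are the same for $r=0$ and $r=1$. ∎

## D Proof of Theorem 4.6

Fix $J$. Write $\mathbf v\otimes\mathbf x$ for the tuple of $G\times J$ with projections $\mathbf v$ and $\mathbf x$. Both kinds of selectors are closed under homomorphisms, so a tuple selected in $G\times J$ projects to one selected in $G$.

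Conversely, suppose $\mathbf u\in\mathcal F(G,\mathbf v)$. Whether $\mathbf u\otimes\mathbf y\in\mathcal F(G\times J,\mathbf v\otimes\mathbf x)$ depends only on $(\mathbf x,\mathbf y)$ and $\mathrm{atp}(\mathbf v,\mathbf u)$:

- A formula using only $\exists,\wedge$ holds in a product exactly when it holds in both factors.
- A quantifier-free formula depends only on the isomorphism type in the product, which is determined by the types in the factors.

The analogous statement holds for $\mathcal R$. Since $k\geqslant2$, any two positions of $(\mathbf v,\mathbf u)$ occur in a common replacement. Thus a message determines $\mathrm{atp}(\mathbf v,\mathbf u)$.

We show by induction that $W^{(T)}(\mathbf v\otimes\mathbf x)$ is a function of $\mathbf x$ and $W^{(T)}(\mathbf v)$, independent of $G$. This is clear for $T=0$. For the step, view a nested multiset of messages as an unordered rooted tree with messages at its leaves. The tree for $\mathbf v\otimes\mathbf x$ is obtained from the tree for $\mathbf v$ in three steps.

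1. Replace each node representing a prefix of length $j$ by one copy for each tuple in $\mathcal V_J^j$, with parents given by taking prefixes.
2. Delete the leaves that are not selected in the product, and the non-root inner nodes left without leaves below them.
3. Compute the remaining messages using the induction hypothesis.

Each step uses only $J$, $\mathbf x$ and the original tree. This completes the induction. The same procedure applies to pooling, so $G\equiv H$ implies $G\times J\equiv H\times J$.

We finish as in [2, 13]. Suppose the algorithm subgraph-counts $P$, and let $G\equiv H$. Applying (1) to the two products gives

$$\sum_{F\in\mathrm{Spasm}(P)}\gamma_F\big(\mathrm{Hom}(F,G)-\mathrm{Hom}(F,H)\big)\,\mathrm{Hom}(F,J)=0\quad\text{for all }J.$$

The functions $\mathrm{Hom}(F,\cdot)$ of non-isomorphic graphs are linearly independent [10, Proposition 5.44], and every $\gamma_F$ is nonzero. Hence every difference vanishes. The converse follows directly from (1). ∎

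## E Proof of Theorem 4.4

The opening assertion is Lemma A.1. Part **(a)** follows from Theorems 4.7 and 4.8(b). For part (b), we first extend the lower bound from $P$ to every tame graph that receives a homomorphism from $P$.

**Lemma E.1.** *If $F$ is tame and $P\to F$ for some $P\in\mathcal P$, then no $\mathcal A_{\mathcal Q}$ hom-counts $F$.*

*Proof.* As $P$ is connected, it maps to a component $D$ of $F$. We first find tame graphs $G\equiv H$ with $\mathrm{Hom}(D,G)\neq\mathrm{Hom}(D,H)$.

*Case 1: $D\to P^\circ$.* Take $G=G_1^\circ$ and $H=G_0^\circ$ from Theorem 4.8. Then $D\to P^\circ\to G$. On the other hand $D\not\to H$, since $P\to D$ and $P\not\to H$.

*Case 2: $D\not\to P^\circ$.* No territory in $D$ is all of $\mathcal V_D$. Otherwise Lemma A.2(1) would give $P\to D\to(P')^\circ$ for some $P'\in\mathcal P$, and (A2) would force $P'=P$. Lemma A.2(1) also gives $|\mathcal V_D|\geqslant n-1>k$.

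For $\mathbf v\in\mathcal R(D)$, let $X(\mathbf v)$ be the territory of its frame if $\mathbf v$ is active, and its set of entries otherwise. In both cases we can fix a node $z(\mathbf v)\in\mathcal V_D\setminus X(\mathbf v)$.

Let $G$ be the disjoint union of the graphs $D-U$ over all $U\subseteq\mathcal V_D$ of even size. Let $H$ be the corresponding union over sets of odd size. Both are tame.

The set $\mathcal R(D-U)$ consists of the tuples of $\mathcal R(D)$ that avoid $U$. By Lemma A.2(3), the colors of such a tuple $\mathbf v$ depend on $U$ only through $U\cap X(\mathbf v)$. Toggling the membership of $z(\mathbf v)$ in $U$ therefore gives a color-preserving bijection between the pairs $(U,\mathbf v)$ of even and odd parity. By Lemma A.3, $G\equiv H$.

By inclusion-exclusion,

$$\mathrm{Hom}(D,G)-\mathrm{Hom}(D,H)=\sum_{U\subseteq\mathcal V_D}(-1)^{|U|}\,\mathrm{Hom}(D,D-U)$$

is the number of surjective homomorphisms $D\to D$, which is positive.

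*From $D$ to $F$.* We use interpolation; compare [13, Theorem 7]. Let $D_1,\dots,D_m$ be the components of $F$. For $j=0,\dots,m$, put $J_j=jG+(m-j)H+F$. These graphs are all equivalent by Lemma A.3, and

$$\mathrm{Hom}(F,J_j)=\prod_{i=1}^m\Big(j\,\mathrm{Hom}(D_i,G)+(m-j)\,\mathrm{Hom}(D_i,H)+\mathrm{Hom}(D_i,F)\Big).$$

Each factor is a nonzero polynomial in $j$ of degree at most one, and the factor for $D$ is not constant. The product is thus a non-constant polynomial of degree at most $m$. It cannot take the same value at all $m+1$ points. ∎

**Proof of (b).** Each $P\in\mathcal P$ is tame, so it is not hom-counted, by Lemma E.1. It remains to prove independence of $\mathcal Q$.

Define an auxiliary algorithm $\mathcal B$ from Definition 4.3 by deleting both clauses "$G$ is wild", deleting (F3), and replacing $\approx$ by equality. The check on replacements in Lemma A.1 applies to $\mathcal B$ on all graphs. This algorithm has three properties.

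1. Its selectors use only $\wedge,\vee$. By Theorem 4.6, $\mathcal B$-equivalence is preserved under products.
2. On tame graphs, equivalence under any $\mathcal A_{\mathcal Q}$ implies $\mathcal B$-equivalence. Indeed, the colored tuples are the same, and the nodes selected by $\mathcal B$ form a subset that is recognizable from the isomorphism types in the messages. By induction, the $\mathcal B$-colors are functions of the $\mathcal A_{\mathcal Q}$-colors.
3. On a tame graph that receives no homomorphism from a member of $\mathcal P$, every set $K$ is empty. There, every $\mathcal A_{\mathcal Q}$ coincides with $\mathcal B$.

Suppose $\mathcal A_{\mathcal Q}$ hom-counts $F$, and let $G\equiv H$ under $\mathcal A_{\mathcal Q'}$. We show that $\mathrm{Hom}(F,G)=\mathrm{Hom}(F,H)$.

If $G$ and $H$ are wild, the two algorithms coincide on them and we are done. Otherwise both graphs are tame. If $F$ is wild, both counts are then zero.

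So let $F$ be tame as well. By Lemma E.1, no member of $\mathcal P$ maps to $F$. The graphs $G\times F$ and $H\times F$ are $\mathcal B$-equivalent, by properties 2 and 1. Both map to $F$, so property 3 makes them $\mathcal A_{\mathcal Q}$-equivalent. Hence

$$\mathrm{Hom}(F,G)\,\mathrm{Hom}(F,F)=\mathrm{Hom}(F,H)\,\mathrm{Hom}(F,F),$$

and we cancel $\mathrm{Hom}(F,F)>0$.

**Proof of (c).** On wild graphs, the game does not depend on $\mathcal Q$. On a tame graph, a move by (F3) occupies no new node. By Lemma A.2, the subsequent removal either restores the previous position or leaves Cops on an inactive tuple, from which they have no move. So (F3) never affects the winner.

By Lemma A.2(1), every member of $\mathrm{Spasm}(P)$ other than $P$ and $P^\circ$ is wild. Cops win on these graphs by Lemma A.4.

On $P$ or $P^\circ$, Cops start at $(\mathbf p,a,b)$, where $\mathbf p$ is the natural frame, and then occupy $d$.

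- If Robber chooses $\{c\}$, Cops release $b$, occupy $c$, release $d$ and occupy $b$. This uses the rules $adc$ and $acb$.
- If Robber chooses $\{e\}$, Cops release $a$, occupy $e$, release $d$ and occupy $a$. This uses the rules $bde$ and $bea$.

In either case Robber is caught, although his component expands at the first release. ∎

## F Proof of Theorem 4.5

Let $n$ be large and put $\alpha=\lceil3\log_2n\rceil$. Call a graph $P$ on $[n]$, with adjacency matrix $A$, *typical* if it has the following properties.

- **(T1)** It has an induced 5-cycle and no independent set of more than $\alpha$ nodes.
- **(T2)** Any two nodes have at least $n/10$ common neighbors. For distinct $u,v,w$, at least $n/10$ neighbors of $u$ are adjacent to neither $v$ nor $w$.
- **(T3)** The spectral norm of $A-\mathbf J/2$ is at most $n^{2/3}$.
- **(T4)** If $|U|\geqslant n-2\alpha$, the only homomorphism $P[U]\to P$ is the inclusion.

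**Lemma F.1.** *A uniformly random graph on $[n]$ is typical with probability $1-o(1)$.*

*Proof.* (T1) and (T2) follow from standard union and Chernoff bounds. For (T3), the norm is $O(\sqrt n)$ with probability $1-o(1)$ [6].

Fibers of homomorphisms are independent sets. Given (T1), it therefore suffices for (T4) to exclude maps $h:U\to[n]$ whose fibers have size at most $\alpha$. There are at most $(n+1)^{2\alpha}n^{2m}$ pairs $(U,h)$ in which $h$ moves exactly $m\geqslant1$ nodes.

Fix one such pair. At least $m(|U|-2)/2\geqslant mn/3$ two-element sets $\varepsilon\subseteq U$ satisfy $h(\varepsilon)\ne\varepsilon$. For each of them, the event "$\varepsilon$ is an edge and $h(\varepsilon)$ is not" has probability at least $1/4$, and it prevents $h$ from being a homomorphism.

Each event involves at most two potential edges, and each potential edge is involved in at most $1+\alpha^2$ events. A greedy choice gives at least $mn/(9\alpha^2)$ mutually independent events. The probability that some such $h$ is a homomorphism is thus at most

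$$(n+1)^{2\alpha}\sum_{m\geqslant1}\Big(n^2(3/4)^{n/(9\alpha^2)}\Big)^m=o(1).\qquad∎$$

Mark each typical graph by choosing an induced 5-cycle $Z$ and two non-adjacent nodes $1,2$ outside it.

**Lemma F.2.** *If $P$ is typical, then $\{P\}$ is admissible.*

*Proof.* (A1) follows from (T2). For (A3), let $v\ne\xi$ be a node of $P^\circ$. By (T2), at least $n/10$ neighbors of $\xi$ are adjacent to no node of $\pi^{-1}(v)$. One of them lies in $S\setminus\{1,2\}$, as required.

For (A2), let $h:P[S\setminus\{i\}]\to P^\circ$ be a homomorphism, and put $q=\pi(1)$. Let $U$ be the set of nodes of $S\setminus\{i\}$ not sent to $q$. By (T1), $|U|\geqslant n-6-\alpha\geqslant n-2\alpha$.

Since $P^\circ-q=P-\{1,2\}$, property (T4) shows that $h$ is the identity on $U$. In particular $1,2\notin U$. If some $u\notin\{1,2\}$ were sent to $q$, every neighbor of $u$ in $U$ would be adjacent to $1$ or $2$. This contradicts (T2), as $n/10>2\alpha$. Hence $h$ is the restriction of $\pi$. ∎

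Draw an arc from a typical graph $P$ to a different typical graph $P'$ if $P[S\setminus\{i\}]\to(P')^\circ$ for some $i$.

**Lemma F.3.** *The resulting digraph has maximum in-degree $\Delta\leqslant2^{o(n^2)}$.*

*Proof.* Fix $P'$, and let $P$ be an in-neighbor. Discarding the preimage of the merged node gives a set $U$ with $|U|\geqslant n-2\alpha$ and a homomorphism $h:P[U]\to P'$ whose fibers have size at most $\alpha$. There are at most $(n+1)^n$ choices of $(U,h)$.

Fix one choice, and let $\mathbf z$ be the vector of fiber sizes, so that $\|\mathbf z\|^2\leqslant\alpha n$. Let $A'$ be the adjacency matrix of $P'$. By (T3), the number of pairs that $h$ sends to edges is

$$\tfrac12\,\mathbf z^\top A'\mathbf z\leqslant n^2/4+\alpha n^{5/3}/2.$$

At most $2\alpha n$ further pairs meet the complement of $U$. So all edges of $P$ lie in a prescribed set of at most $n^2/4+o(n^2)$ pairs. By (T3), $P$ has at least $n^2/4-o(n^2)$ edges. It is therefore specified by the $o(n^2)$ pairs it omits from that set, which leaves $2^{o(n^2)}$ possibilities. ∎

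Every subgraph of the underlying undirected graph has average degree at most $2\Delta$. The typical graphs can thus be properly colored with $2\Delta+1$ colors. By Lemma F.2 and the definition of the arcs, each color class is an admissible family.

The classes with fewer than $2^{\binom n2}/(n(2\Delta+1))$ members together contain at most a $1/n$ fraction of all graphs on $[n]$. By Lemma F.1, almost every graph lies in one of the remaining classes, and each of these has size $2^{(1/2-o(1))n^2}$. ∎
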